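# DISCRETIZED FLOW MATCHING LOSES ITS NOVELTY BY A TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact flow of the empirical velocity field returns training points, while a numerical solver sometimes returns something new. We ask how fast this ability disappears as the number of steps $N$ grows. If only the last step is discretized, a novel sample has probability $\exp(-\Theta(N^2))$. We prove that for the full solver the probability is $\exp(-\Theta(N^{2/3}))$, for every training set and for explicit Runge–Kutta methods of every order. We find the exact constant for Euler's method and the standard second-order methods. For Euler's method we also determine the tail of the distance to the training set. Its rate is a staircase that jumps only at critical values of the distance function. Finally, we give a non-asymptotic bound that has the sharp leading constant and does not involve the ambient dimension.

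## 1 INTRODUCTION

Flow matching with the closed-form *Empirical Velocity Field (EVF)* memorizes its training set when the ODE is solved exactly. Anonymous (2025) observed that a coarse solver instead fills gaps between training points, and proposed discretization as a source of generalization. Their experiments use two generators. *D-ODE* discretizes the whole trajectory, while *Euler-1* discretizes only the last step. Their theory concerns Euler-1 and is used to explain both.

If novelty is a discretization error, it should have a convergence rate. What is that rate, does the last step account for it, and does it depend on the order of the solver?

We show that the last step does not account for it. A novel sample comes from a trajectory that stays undecided between several training points. The exact flow repels such trajectories exponentially fast, but an explicit step can repel them only by a polynomial factor. The two behaviors separate about $N^{2/3}$ steps before the end, and the steps at that scale set the probability of novelty.

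There are three contributions:

1. A two-thirds law for explicit Runge–Kutta solvers, with exact constants for Euler's method and for the second-order method used in D-ODE (Theorem 1).
2. The large-deviation rate of the distance from the Euler sample to the training set, for arbitrary data, in closed form for planar data (Theorem 2).
3. A sharp, dimension-free tail bound valid for every $N$ (Theorem 3).

### 1.1 RELATED WORK

The closest work is Zhao et al. (2026). They prove a large deviation principle for one step started from the exact marginal, and another for the two-step sampler. For arbitrarily many Euler steps and two symmetric data points, their Proposition 1 bounds the midpoint probability from below using a product of stretching factors. Evaluating that product on the uniform grid gives the lower half of Theorem 1(b) in this special case. They also establish the invertibility and the Jacobian of an Euler step. To our knowledge, the matching upper bounds, the rates for general training sets and the results for Runge–Kutta methods are new.

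Lyu et al. (2025) obtain Wasserstein rates for a generator equivalent to Euler-1. Li et al. (2026) bound the distance from the Euler output to the training set, assuming that the trajectory keeps a softmax margin with high probability. Our results require no such assumption. Wan et al. (2025) show that neighborhoods of training points absorb the exact flow, and Lemma 2 is a discrete counterpart. Interpolation between modes is studied by Aithal et al. (2024) and Ashiq et al. (2026).

Several tools are borrowed. Salmona et al. (2022) use a Lipschitz constant to force mass between modes. Our limit paths are reparametrized flow lines of the distance function (Lieutier, 2004; Giesen & John, 2008), and Proposition 1 is a discrete, finite-noise analogue of Lieutier's monotonicity of the enclosing radius. The energy and uniqueness arguments follow the theory of monotone operators (Brézis, 1973). Theorem 3 uses an inequality of McMullen in the Gaussian form of Vitale (1996).

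## 2 THE EMPIRICAL VELOCITY FIELD AND ITS SOLVERS

### 2.1 BACKGROUND: THE EMPIRICAL VELOCITY FIELD

Let $S\subset\mathbb R^D$ consist of $n\ge2$ distinct training points. Write $d(x)=\operatorname{dist}(x,S)$, and let $\Gamma(x)$ be the set of points of $S$ nearest to $x$. Let $2a$ be the smallest distance between two training points. The prior is $Z\sim N(0,I_D)$.

For a state $X$ at time $t$, put $s=t/(1-t)$, $U=X/(1-t)$ and $x=U/s$. The EVF is $v(t,X)=(m-X)/(1-t)$, where $m$ is the mean of the probability weights

$$w(y)\ \propto\ e^{s\langle U,y\rangle-s^2|y|^2/2}\ \propto\ e^{-s^2|x-y|^2/2},\qquad y\in S. \tag{1}$$

Let $\Sigma$ be their covariance and $V=\operatorname{tr}\Sigma$. Then $\partial m/\partial U=s\Sigma$.

### 2.2 THE NOVELTY PROBABILITY

A *solver* is an explicit Runge–Kutta method with $q$ stages, coefficients $\alpha_{lj}$, weights $b_j$ summing to one, and nodes $\tau_l=\sum_j\alpha_{lj}\in[0,1]$. It takes $N$ equal steps from $Z$ and returns $\hat y$. The field is undefined at $t=1$, so if some node equals $1$, the last step is an Euler step. We study

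$$\nu_N(r)=\mathbb P\big(d(\hat y)>r\big).$$

We index all quantities by the number $k$ of *remaining* steps, so that $t_k=1-k/N$ and $s_k=N/k-1$. For $k\ge2$ put

$$\delta_k=s_{k-1}-s_k=\frac{N}{k(k-1)},\qquad \eta_k=s_k\delta_k .$$

Euler's method then reads

$$U_N=Z,\qquad U_{k-1}=U_k+\delta_km_k,\qquad \hat y=m_1, \tag{2}$$

and step $k$ has Jacobian $I+\eta_k\Sigma_k$.

### 2.3 A NOVEL SAMPLE WAS NEVER DECIDED

Along an Euler trajectory, the posterior variance is almost monotone.

**Proposition 1.** *For Euler's method, every initial point and every $1\le k<N$,*

$$d(\hat y)^2\le V_1\le V_k+\frac{2\log n}{s_k^2}.$$

The proof is in Appendix A. A novel output therefore forces a large variance, and hence volume expansion, at every earlier step with low noise.

## 3 HOW DISCRETIZATION BIAS DECAYS

### 3.1 THE CONTRAST: ONE STEP VS. MANY STEPS

Let $0<r<a$. For Euler-1 started at $t=1-1/N$, the noise must carry a training point to the boundary of its Voronoi cell. The probability that $d(\hat y)>r$ is therefore

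$$\exp\big(-(\tfrac12+o(1))(aN)^2\big), \tag{3}$$

a special case of Zhao et al. (2026, Theorem 1).

To see why the full solver differs, take $S=\{-a,a\}$. Near the undecided trajectory $U=0$, step $k$ stretches distances by $1+a^2\eta_k$, whereas the exact flow stretches them by at least $e^{a^2\eta_k}$. Since $\eta_k\approx N^2/k^3$, the relevant scale is $k\approx N^{2/3}$, and the relevant integral is

$$\int_0^\infty\log(1+zu^{-3})\,du=\kappa z^{1/3},\qquad \kappa=\frac{2\pi}{\sqrt3}\approx3.63 . \tag{4}$$

Formula (4) follows by integration by parts for $z>0$, and by analytic continuation for $\operatorname{Re}z>0$. The same scale governs every training set and every solver.

**Theorem 1 (Two-Thirds Law).** *Fix $S$ and $0<r<a$.*

*(a) For every solver there are $C,\gamma>0$ such that, for all large $N$,*
$$e^{-CN^{2/3}}\le\nu_N(r)\le e^{-\gamma N^{2/3}}.$$

*(b) For Euler's method,*
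$$\nu_N(r)=\exp\big(-(\kappa+o(1))(aN)^{2/3}\big).$$
*For every two-stage second-order method with $\tau_2\in[\frac12,1]$, the same holds with $\kappa$ replaced by $2^{5/6}\cos(\pi/12)\,\kappa\approx6.24$.*

The proof is in Appendix B. Part (b) covers the midpoint, Ralston and Heun methods. Raising the order changes the constant but never the exponent. To push the novelty probability below $\varepsilon$, Euler-1 needs $N$ of order $(\log\frac1\varepsilon)^{1/2}$, while every full solver needs order $(\log\frac1\varepsilon)^{3/2}$.

### 3.2 ANALYSIS OF THE TAIL: A STAIRCASE

For larger $r$, the sample must land in a larger gap or hole of the data. Call $c\notin S$ *critical* if $c\in\operatorname{conv}\Gamma(c)$, and call $d(c)$ a *critical value*. There are finitely many critical points, because each is the circumcenter of a subset of $S$ within its affine hull. Let $\Sigma_c$ be the covariance of the maximum-entropy distribution on $\Gamma(c)$ with mean $c$. When $\Gamma(c)$ is a simplex, this distribution is given by the barycentric coordinates of $c$. In all cases $\operatorname{tr}\Sigma_c=d(c)^2$.

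Trajectories have limits in the variable $u=k/N^{2/3}$. A *path* is a locally Lipschitz curve $x:(0,\infty)\to\mathbb R^D$ such that

$$m(u):=x(u)-ux'(u)\in\operatorname{conv}\Gamma(x(u))\quad\text{for a.e. }u.$$

Since $(x/u)'=-m/u^2$, the limit $z=\lim_{u\to\infty}x(u)/u$ exists. Let $\Sigma(u)$ be the covariance of the maximum-entropy distribution on $\Gamma(x(u))$ with mean $m(u)$. Define

$$\mathcal A(x)=\frac{|z|^2}{2}+\int_0^\infty\log\det\big(I+u^{-3}\Sigma(u)\big)\,du,\qquad \mathcal I(c)=\inf_{x(0+)=c}\mathcal A(x).$$

The first term is the cost of an unusual initial noise. The second is the cost of remaining undecided.

**Theorem 2 (Novelty Staircase).** *For Euler's method, every $S$, and every $r>0$ that is not a critical value,*

$$\lim_{N\to\infty}-\frac{\log\nu_N(r)}{N^{2/3}}=\min\{\mathcal I(c):\ c\text{ critical},\ d(c)>r\},$$

*where $\min\emptyset=\infty$. Moreover,*

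$$\kappa\,(\operatorname{tr}\Sigma_c)^{1/3}\le\mathcal I(c)\le\kappa\operatorname{tr}\big(\Sigma_c^{1/3}\big). \tag{5}$$

*The right inequality is an equality if $\Sigma_c$ has rank $1$ or rank $\dim\operatorname{aff}S$. For planar data it is therefore always an equality.*

The proof is in Appendix C. No general-position assumption is needed.

### 3.3 A BOUND IN ANY DIMENSION

Let $W=\mathbb E\max_{y\in S}\langle Z,y\rangle\le\operatorname{diam}(S)\sqrt{2\log n}$ be the Gaussian width of the data.

**Theorem 3 (Dimension-Free Tail).** *There is an absolute constant $C$ such that, for Euler's method and all $D$, $S$, $r>0$ and $N\ge2$, with $Q=(rN)^{2/3}$,*

$$\log\nu_N(r)\le-\kappa Q\Big(1-\frac{Q}{2N}\Big)+C\big(1+\sqrt{NW}\big)\log(2+Q)+C\log n\,\log N .$$

The proof is in Appendix D. The constant $\kappa$ cannot be increased: apply Theorem 1(b) with $a$ slightly larger than $r$.

## 4 WORKED EXAMPLES

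**Two points.** Let $S=\{-1,1\}$ and let $\phi$ be the standard normal density. By (2), the Euler output has density $\phi(0)/\big(s_1\prod_{k\ge2}(1+\eta_k)\big)$ at the midpoint. Euler-1 has density $\phi(s_1)/s_1$ there. For $N=10$ these are about $9\times10^{-5}$ and $10^{-19}$. The contrast is thus present at small step counts, although lower-order terms are still substantial there.

**A circle.** Let $S$ consist of $n\ge3$ equally spaced points on the unit circle. The critical points are the midpoints of the sides and the center, where $\Sigma_c=I_2/2$. Theorem 2 gives

$$\lim_{N\to\infty}-\frac{\log\nu_N(r)}{N^{2/3}}=\begin{cases}\kappa\sin^{2/3}(\pi/n),&0<r<\sin(\pi/n),\\ 2^{2/3}\kappa,&\sin(\pi/n)<r<1.\end{cases}$$

The mechanism that fills gaps along the circle also fills its hole, at a rate independent of the sampling density.

## 5 CONCLUSION

The novelty of a discretized EVF decays as a stretched exponential with exponent $2/3$. Its rate is set by the steps at $1-t\approx N^{-1/3}$ and by the critical points of the distance to the data. These results concern the Gaussian prior and the uniform grid. The exact constant for methods with more than two stages remains open, as does a closed form for $\mathcal I(c)$ at intermediate ranks.

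## A PROOF OF PROPOSITION 1

The first inequality holds because $V_1=\sum_yw_1(y)|y-\hat y|^2$.

Put $\sigma_k=1/s_k$ and $H(w)=\sum_yw(y)\log(nw(y))\in[0,\log n]$. By the Gibbs variational principle, $w_k$ minimizes $\sum_yw(y)|x_k-y|^2+2\sigma_k^2H(w)$. For $2\le k<N$ set

$$h=H(w_{k-1})-H(w_k),\qquad g(x)=\sum_y\big(w_{k-1}(y)-w_k(y)\big)|x-y|^2 .$$

The function $g$ is affine. Optimality of $w_k$ and of $w_{k-1}$ gives $g(x_k)\ge-2\sigma_k^2h$ and $g(x_{k-1})\le-2\sigma_{k-1}^2h$. By (2), $x_{k-1}=\beta x_k+(1-\beta)m_k$ with $\beta=\sigma_{k-1}/\sigma_k$. Hence

$$V_{k-1}+|m_{k-1}-m_k|^2-V_k=g(m_k)=\frac{g(x_{k-1})-\beta g(x_k)}{1-\beta}\le2\sigma_k\sigma_{k-1}h .$$

The numbers $\sigma_k\sigma_{k-1}$ increase with $k$, so summation by parts gives $V_1-V_k\le2\sigma_k\sigma_{k-1}\log n\le2\sigma_k^2\log n$. $\square$

## B PROOF OF THEOREM 1 (TWO-THIRDS LAW)

In Appendices B and C, $N$ is large, and the constants $C,\gamma>0$ may depend on $S$, $D$, $r$ and the solver. Put

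$$K=N^{2/3},\qquad\lambda_k=(K/k)^3,\qquad\delta_1=N.$$

For $k\ge2$ we have $(1-k/N)\lambda_k\le\eta_k\le2\lambda_k$. The subscript $(k,l)$ denotes stage $l$ of the step from $k$ to $k-1$. Thus $s_{k,l}=N/(k-\tau_l)-1\ge s_k$ and $s_{k,l}\delta_k\le C\lambda_k$.

### B.1 THREE LEMMAS ON THE SOLVER

**Lemma 1 (Rescaled Steps).** *There are numbers $\alpha^{(k)}_{lj}=\alpha_{lj}+O(1/k)$ and $b^{(k)}_j=b_j+O(1/k)$, satisfying $\delta_k\sum_j\alpha^{(k)}_{lj}=s_{k,l}-s_k$ and $\sum_jb_j^{(k)}=1$, such that with $\bar m_k=\sum_jb^{(k)}_jm_{k,j}$,*

$$U_{k,l}=U_k+\delta_k\sum_{j<l}\alpha^{(k)}_{lj}m_{k,j},\qquad U_{k-1}=U_k+\delta_k\bar m_k\quad(k\ge2),\qquad\hat y=\bar m_1 .$$

*Proof.* The stage equations $X_{k,l}=X_k+\sum_j\alpha_{lj}(m_{k,j}-X_{k,j})/(k-\tau_j)$ are linear in $X_k$ and the $m_{k,j}$. If all $m_{k,j}$ equal one vector $y$, their solution is $X_{k,l}=y+(1-\tau_l/k)(X_k-y)$. In general, therefore,

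$$X_{k,l}=(1-\tau_l/k)X_k+\sum_{j<l}g_{lj}m_{k,j},\qquad\sum_jg_{lj}=\tau_l/k .$$

Induction on $l$ gives $g_{lj}=\alpha_{lj}/k+O(k^{-2})$. Now multiply by $N/(k-\tau_l)$. The update is treated as one more stage with node $1$. For $k=1$ its coefficient on $X_k$ vanishes, which gives the formula for $\hat y$. $\square$

We record three consequences. First, $|U_k-Z|\le Cs_k$, and for $2\le k<N$,

$$x_{k-1}=x_k+\theta_k(\bar m_k-x_k),\qquad\theta_k=\frac{N}{k(N-k+1)}\in(0,1). \tag{6}$$

Second, put $A_j=\delta_ks_{k,j}\Sigma_{k,j}\succeq0$. The Jacobian $J_k=\partial U_{k-1}/\partial U_k$ satisfies

$$J_k=I+\sum_jb_j^{(k)}A_jG_j,\qquad G_l=I+\sum_{j<l}\alpha^{(k)}_{lj}A_jG_j . \tag{7}$$

Thus $\|J_k-I\|\le(1+C\lambda_k)^q-1$. Likewise $\|\partial\hat y/\partial U_1\|\le N^C$.

Third, if $s,s'>0$ and $U'=U+(s'-s)p+e$, then (1) gives

$$w'(y)\ \propto\ w(y)^{s'/s}\exp\Big(-\tfrac12s'(s'-s)|y-p|^2+s'\langle e,y\rangle\Big). \tag{8}$$

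Within step $k\le N/2$ we have $s'/s=1+O(1/k)$. Raising the weights to such a power and renormalizing changes them by $O(1/k)$, because $|w^{1+\epsilon}-w|\le\epsilon$ on $[0,1]$ for $\epsilon\ge0$.

The *margin* of $y^*\in S$ is $\mu=\min_{y\ne y^*}\log\big(w(y^*)/w(y)\big)$.

**Lemma 2 (Commitment).** *There is a constant $M$ such that, if $\mu_k\ge M+\log(1+\lambda_k)$ for some $k\le N/2$, then $|\hat y-y^*|\le C/N^2$.*

*Proof.* Apply (8) with $p=y^*$. If all earlier stages of step $k$ have margin at least $\mu_k-1$, their means are within $Ce^{-\mu_k}$ of $y^*$. Then

$$s'|e|\le C\lambda_ke^{-\mu_k}\le Ce^{-M}\min(1,\lambda_k).$$

The other factors in (8) can only increase the margin. For large $M$, induction shows that every stage has margin at least $\mu_k-1$.

For $k\ge2$, the quadratic term in the update adds at least $2a^2\eta_k\ge a^2\lambda_k$ to the margin. So $\mu_{k-1}\ge\mu_k+a^2\lambda_k/2$ if $M$ is large. Also

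$$\log\frac{1+\lambda_{k-1}}{1+\lambda_k}\le\min\Big(\log8,\frac{14\lambda_k}{k}\Big)\le\frac{a^2\lambda_k}{2}.$$

The last inequality is immediate for $k\ge28/a^2$, and holds for smaller $k$ because then $\lambda_k\to\infty$. The hypothesis therefore propagates to $k=1$. There all stage means are within $C/N^2$ of $y^*$, and so is $\bar m_1$. $\square$

Since $V=\frac12\sum_{y,y'}w(y)w(y')|y-y'|^2$, applying Lemma 2 to the point of largest weight gives

$$d(\hat y)>r\quad\Longrightarrow\quad V_k\ge\frac{\gamma}{1+\lambda_k}\ \text{ for all }k\le N/2 . \tag{9}$$

For the trajectory started at $Z=z$, define

$$F_j(z)=\frac{|z|^2}2+\sum_{k>j}\log\det J_k,\qquad E_L=\{z:\ |z|\le LN^{1/3},\ d(\hat y)>r\}.$$

**Lemma 3 (Volume).** *Suppose that $\det J_k>0$ everywhere for all $k>j$. Then $z\mapsto U_j$ is a diffeomorphism, the density of $U_j$ at the image of $z$ is $(2\pi)^{-D/2}e^{-F_j(z)}$, and for fixed $L>0$,*

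$$\nu_N(r)\le(CN)^D\exp\big(-\inf_{E_L}F_j\big)+e^{-L^2K/4}.$$

*Proof.* The map is a local diffeomorphism with bounded displacement. It is therefore proper, and hence a diffeomorphism by Hadamard's theorem. The density follows by change of variables. The image of $E_L$ lies in a ball of radius $CN$, and the last term bounds $\mathbb P(|Z|>LN^{1/3})$. $\square$

### B.2 THE LOWER BOUNDS

Let $k_0=\lceil N^{5/6}\rceil$. For $k>k_0$ we have $\|J_k-I\|\le C\lambda_k=o(1)$, and $\sum_{k>k_0}\lambda_k=O(N^{1/3})$. If $x_{k_0}$ lies in a fixed bounded set, then $|z|\le Cs_{k_0}\le CN^{1/6}$. By Lemma 3, the density of $x_{k_0}$ on that set is at least $e^{-CN^{1/3}}$.

Let $y_1,y_2$ be a closest pair, and fix a small $\epsilon\in(0,a)$. Let $x_{k_0}$ range over the segments $[y_1+\zeta,y_2+\zeta]$ with $\zeta\perp y_1-y_2$ and $|\zeta|\le\epsilon$. By Lemma 2, the endpoints produce outputs within $C/N^2$ of $y_1$ and $y_2$ respectively.

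Let $\Lambda$ bound $\|\partial\hat y/\partial x_{k_0}\|$ on these segments. On each segment, the set where $r<|\hat y-y_1|<a$ has length at least $(a-r)/\Lambda$, and $d(\hat y)>r$ there. Fubini's theorem gives

$$\nu_N(r)\ge e^{-CN^{1/3}}/\Lambda . \tag{10}$$

By (7) and (4), we can take $\log\Lambda\le C\log N+q\sum_k\log(1+C\lambda_k)\le CK$. This proves the lower bound in (a).

For (b), let $R(z)=1+z$ for Euler's method and $R(z)=1+z+z^2/2$ otherwise. Since $1+z+z^2/2=(1+\frac{1+i}2z)(1+\frac{1-i}2z)$, formula (4) shows that the claimed rate is

$$\int_0^\infty\log R(a^2u^{-3})\,du . \tag{11}$$

In the two-stage case $b_2=1/(2\tau_2)$ and $b_1=1-b_2$, so all coefficients are nonnegative.

On $[y_1,y_2]$, only $y_1$ and $y_2$ can be nearest points. Indeed, if $x$ is on the segment, $|x-y_1|\le a$ and $y\ne y_1$, then $|x-y|\ge2a-|x-y_1|\ge|x-y_1|$, with equality throughout only for $y=y_2$. So for small $\epsilon$, all other points have total weight at most $ne^{-\gamma s^2}$ on the $2\epsilon$-neighborhood of the segment.

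Suppose that $\sqrt N\le k\le k_0$ and $x_k$ is within $\epsilon$ of the segment. The stage points are $x_k+O(1/k)$. Hence $\|\Sigma_{k,l}\|\le a^2+o(1)$, and $\bar m_k$ is within $o(1)$ of the segment. By (6) and convexity, $x_{k-1}$ is again within $\epsilon$ of it. Throughout this range, (7) therefore gives $\|J_k\|\le R\big((a^2+o(1))\lambda_k\big)$.

The steps $k<\sqrt N$ contribute $O(\sqrt N\log N)$ to $\log\Lambda$. So $K^{-1}\log\Lambda$ is at most (11) plus $o(1)$, and (10) proves the lower bound in (b).

### B.3 THE UPPER BOUND IN (a)

Let $j=\lceil BK\rceil$ for a large constant $B$. For $k>j$ we have $\lambda_k\le B^{-3}$, so $\|J_k-I\|\le C\lambda_k\le\frac12$. For $j<k\le N/2$, (8) gives $w_{k,l}=w_k+O(\lambda_k+1/k)$. By (7),

$$\log\det J_k=\eta_kV_k+O\big(\lambda_k(\lambda_k+1/k)\big).$$

On $E_1$ this is at least $\gamma\lambda_k$ by (9), once $B$ is large. The steps $k>N/2$ contribute $O(1)$ in total. Hence $F_j\ge\gamma' K$ on $E_1$ for some $\gamma'>0$, and Lemma 3 gives the bound.

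### B.4 LIMITS OF TRAJECTORIES

Define

$$\varphi(x)=\max_{y\in S}\Big(\langle x,y\rangle-\frac{|y|^2}2\Big),\qquad\varphi_s(x)=\frac1{s^2}\log\frac1n\sum_{y\in S}e^{s^2(\langle x,y\rangle-|y|^2/2)} .$$

Both are convex in $x$. We have $\partial\varphi(x)=\operatorname{conv}\Gamma(x)$, and $\nabla\varphi_s$ is the mean of (1). Also $\varphi_s$ is nondecreasing in $s$, and $\varphi-s^{-2}\log n\le\varphi_s\le\varphi$.

Along a path, $\varphi(x(u))-\langle x(u),y\rangle+|y|^2/2$ is nonnegative and vanishes when $y\in\Gamma(x(u))$. So for a.e. $u$ and all $y,y'\in\Gamma(x(u))$,

$$(\varphi\circ x)'=\langle y,x'\rangle=\langle m,x'\rangle,\qquad\langle x-m,\,y-y'\rangle=0 . \tag{12}$$

Thus $m(u)$ is the circumcenter of $\Gamma(x(u))$ within its affine hull, and it takes finitely many values. If $\varrho(u)$ is the circumradius, then

$$\operatorname{tr}\Sigma(u)=\varrho(u)^2,\qquad\varrho(u)\le d(x(u)),\qquad\varrho(u)\in\{0\}\cup[a,\infty). \tag{13}$$

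**Lemma 4 (Compactness).** *Use one of the methods in (b), with initial points $|z_N|\le LN^{1/3}$ along a sequence $N\to\infty$. Put $k(u)=\lceil uK\rceil$. Along a subsequence, $x_{k(u)}$ converges locally uniformly to a path $x(u)$, and $z_N/N^{1/3}\to\lim_{u\to\infty}x(u)/u$. For a.e. $u$ and each stage $l$, $\Sigma_{k(u),l}\to\Sigma(u)$.*

*Proof.* **Positions.** We have $|x_k-z_N/s_k|\le C$. Locally uniformly in $u$, $s_{k(u)}\sim N^{1/3}/u$ and $K\theta_{k(u)}\to1/u$. By (6) and the Arzelà–Ascoli theorem, along a subsequence $z_N/N^{1/3}\to z$ and $x_{k(u)}\to x(u)$, with $x$ locally Lipschitz and $|x(u)-uz|\le C$. Moreover $\bar m_{k(u)}\to m:=x-ux'$ weakly in $L^2_{\rm loc}$.

For each $u$, the stage points tend to $x(u)$ and $s\to\infty$, so the stage weights concentrate on $\Gamma(x(u))$. Thus the distance from $\bar m_{k(u)}$ to $\operatorname{conv}\Gamma(x(u))$ tends to zero boundedly. On a compact interval, the $L^2$ selections of these sets form a closed convex set, which is weakly closed. Hence $x$ is a path.

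**Means.** Convexity, monotonicity in $s$, and (6) give

$$\varphi_{s_{k-1}}(x_{k-1})-\varphi_{s_k}(x_k)\ge\theta_k\langle m_k,\bar m_k-x_k\rangle .$$

Sum over $k(u_0)<k\le k(u_1)$ and use (12). Writing $k=k(u)$, we obtain

$$\limsup_N\int_{u_0}^{u_1}\langle m_k,\bar m_k-x\rangle\frac{du}u\le\int_{u_0}^{u_1}\langle m,m-x\rangle\frac{du}u .$$

The inner product on the left equals

$$\langle m,\bar m_k-x\rangle+\langle m_k-m,m-x\rangle+|m_k-m|^2+\langle m_k-m,\bar m_k-m_k\rangle .$$

The integral of the first term tends to the right side. The second term tends to zero a.e. by (12). The fourth vanishes for Euler's method.

For a two-stage method put $\tilde m=\nabla\varphi_{s_k}(x_{k,2})=m_{k,2}+O(1/k)$, so that $\bar m_k-m_k=b_2(\tilde m-m_k)+O(1/k)$. The vector $x_{k,2}-x_k$ is a positive multiple of $m_k-x_k$. Monotonicity of $\nabla\varphi_{s_k}$ gives $\langle\tilde m-m_k,m_k-x_k\rangle\ge0$, and (12) gives $\langle\tilde m-m_k,x_k-m\rangle\to0$ a.e. Adding these shows that the fourth term has nonnegative lower limit.

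All terms are bounded, so Fatou's lemma yields $m_{k(u)}\to m(u)$ in $L^2_{\rm loc}$. Pass to a subsequence that converges a.e.

**Weights.** Conditioned on $\Gamma(x(u))$, the weights $w_k$ are proportional to $\exp(s_k^2\langle x_k-x(u),y\rangle)$. They therefore maximize entropy given their own mean, and this mean tends to $m(u)$. The maximal entropy is a concave function of the mean on a polytope, hence lower semicontinuous (Rockafellar, 1970, Theorem 10.2). So every limit of $w_{k(u)}$ is the unique maximum-entropy distribution with mean $m(u)$.

For the second stage, apply (8) with $p=m_k$ and $e=0$. The factor $s'(s'-s)$ is bounded, and $m(u)$ is equidistant from the points of $\Gamma(x(u))$. Hence $w_{k,2}-w_k\to0$. $\square$

### B.5 THE UPPER BOUND IN (b)

Fix $\epsilon>0$ and let $j=\lceil\epsilon K\rceil$. For Euler's method, $\det J_k\ge1$. For a two-stage method and $k>j$, (7) gives

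$$J_k=\big[(I+b_1A_1)(I+\tau_2A_1)^{-1}+b_2A_2\big](I+\tau_2A_1)+O_\epsilon(\lambda_k/k).$$

The bracket is the sum of a positive definite and a positive semidefinite symmetric matrix. So the main term has determinant at least $\det(I+b_1A_1)\ge1$. Thus $\det J_k>0$, and the negative parts of $\log\det J_k$ sum to $O_\epsilon(1)$.

Take any sequence $z_N\in E_L$ and apply Lemma 4. By (9) and (13), $\operatorname{tr}\Sigma(u)\ge a^2$ a.e. Since $R(z)R(z')\ge R(z+z')$ for $z,z'\ge0$,

$$\det J_{k(u)}\to\det R\big(u^{-3}\Sigma(u)\big)\ge R(a^2u^{-3})\quad\text{a.e.}$$

The sequence was arbitrary, so Fatou's lemma gives

$$\liminf_N K^{-1}\inf_{E_L}F_j\ge\int_\epsilon^\infty\log R(a^2u^{-3})\,du .$$

Apply Lemma 3, then let $L\to\infty$ and $\epsilon\to0$. The resulting rate is (11). $\square$

## C PROOF OF THEOREM 2 (NOVELTY STAIRCASE)

**Lemma 5 (Start of a Path).** *Every path has the form $x(u)=c+u\xi$ on some interval $(0,u_0]$, with $c\in\operatorname{conv}\Gamma(c)$. The pair $(c,\xi)$ determines the path.*

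*Proof.* From $(x/u)'=-m/u^2$, the path is bounded on $(0,1]$ and Lipschitz in $\log u$ there. Since $d^2=|x|^2-2\varphi$, (12) gives $(d(x)^2/2)'=|x-m|^2/u$. Hence

$$\int_0^1|x-m|^2\,\frac{du}u<\infty .$$

The distance from $x(u)$ to the finite set of values of $m$ is thus Lipschitz and square integrable in $\log u$, so it tends to zero as $u\to0$. By continuity, $x(u)$ converges to one such value $c$. The same integral shows that $m=c$ on a set of positive measure in every interval $(0,\epsilon)$.

Choose $u_0$ such that $\Gamma(x(u))\subset\Gamma(c)$ on $(0,u_0]$. Then $c\in\operatorname{conv}\Gamma(c)$, so

$$g(u):=\max_{y\in\Gamma(c)}\langle x(u)-c,\,y-c\rangle\ge0 .$$

The maximum is attained on $\Gamma(x(u))$. So a.e. we have $g=\langle x-c,m-c\rangle$ and $g'=\langle x',m-c\rangle$, whence $(g/u)'=-|m-c|^2/u^2$. The function $g/u$ is nonnegative and nonincreasing, and it vanishes at arbitrarily small $u$. It therefore vanishes on $(0,u_0]$. So $m=c$ a.e. there, and $(x-c)/u$ is constant.

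For two paths, monotonicity of $\partial\varphi$ gives

$$\big(|x-\tilde x|^2/u^2\big)'=-2\langle x-\tilde x,\,m-\tilde m\rangle/u^3\le0,$$

which proves uniqueness. $\square$

**Upper bound on $\nu_N$.** Take any sequence $z_N\in E_L$ and apply Lemma 4. Proposition 1 gives $\varrho(u)\ge r$ a.e. By (13) and Lemma 5, the limit path starts at a critical point $c$ with $d(c)\ge r$. As $r$ is not a critical value, $d(c)>r$. Along the subsequence, Fatou's lemma gives

$$\liminf K^{-1}F_1(z_N)\ge\mathcal A(x)\ge\mathcal I(c).$$

If there is no such critical point, $E_L$ is empty for large $N$. In both cases, apply Lemma 3 and let $L\to\infty$.

**Lower bound on $\nu_N$.** Let $x$ be any path from a critical point $c$, with $\xi$ and $u_0$ as in Lemma 5. Let $\Gamma'$ be the set of maximizers of $\langle\xi,\cdot\rangle$ on $\Gamma(c)$. For $0<u\le u_0$ we have $\Gamma(c+u\xi)=\Gamma'$, and so $c\in\operatorname{conv}\Gamma'$.

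The means of the distributions proportional to $e^{\langle\vartheta,y\rangle}$ on $\Gamma'$ fill the relative interior of $\operatorname{conv}\Gamma'$. Fix $\vartheta$ whose mean $c'$ is as close to $c$ as we wish. Let $B_N$ be the ball of radius $N^{-2}$ about $s_1c+N^{1/3}\xi+\vartheta/s_1$. For $U_1\in B_N$,

$$w_1(y)\propto\exp\Big(-\tfrac12s_1^2|y-c|^2+s_1N^{1/3}\langle\xi,y\rangle+\langle\vartheta,y\rangle+O(1/N)\Big).$$

So $\hat y\to c'$ uniformly on $B_N$.

By Lemma 3, each point of $B_N$ ends a unique Euler trajectory. We show that these trajectories converge to $x$. For $k\le u_0K/2$ put

$$x_k^0=c+\frac{N^{1/3}}{s_k}\,\xi,\qquad e_k=s_k(x_k-x_k^0).$$

Then $c\in\partial\varphi(x_k^0)$ and $m_k=\nabla\varphi_{s_k}(x_k)$. Adding the two subgradient inequalities gives

$$\langle m_k-c,\,x_k-x_k^0\rangle\ge-s_k^{-2}\log n .$$

Since $e_{k-1}=e_k+\delta_k(m_k-c)$, it follows that

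$$|e_k|^2\le|e_{k-1}|^2+2(\delta_k/s_k)\log n .$$

Now $|e_1|=o(1)$ and $\delta_k/s_k\le C/k$, so $|e_k|^2\le C\log N$. Therefore $x_{k(u)}\to c+u\xi$ for $u<u_0/2$. Taking one such $u$ also gives $|z|\le|U_{k(u)}|+Cs_{k(u)}=O(N^{1/3})$.

Lemma 4 applies to any sequence of these trajectories, and by Lemma 5 every subsequential limit is $x$. We have $0\le\log\det J_{k(u)}\le D\log(1+Cu^{-3})$. Dominated convergence therefore gives $K^{-1}F_1\to\mathcal A(x)$ uniformly over $B_N$.

If $d(c)>r$, choose $c'$ with $d(c')>r$. The density formula in Lemma 3 then gives

$$\nu_N(r)\ge(2\pi)^{-D/2}\operatorname{vol}(B_N)\,e^{-(\mathcal A(x)+o(1))K}.$$

Optimizing over $x$ and $c$ proves the limit formula.

**The bounds (5).** The constant path has action $\kappa\operatorname{tr}(\Sigma_c^{1/3})$ by (4). For any path from $c$, apply Proposition 1 to the trajectories just constructed and let $c'\to c$. This gives $\operatorname{tr}\Sigma(u)\ge d(c)^2$ a.e. The left inequality follows from $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. In rank one the two bounds coincide.

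Finally, suppose that $\Sigma_c$ has rank $\dim\operatorname{aff}S$. Since $c\in\operatorname{conv}\Gamma'$, we have $\langle\xi,y-c\rangle\le0$ on $\Gamma(c)$. This function has mean zero under the distribution defining $\Sigma_c$, so $\Sigma_c\xi=0$. Thus $\xi$ is orthogonal to $\operatorname{aff}S$. Then $c+u\xi$ is a path on all of $(0,\infty)$, and it equals $x$ by Lemma 5. Its action is $|\xi|^2/2+\kappa\operatorname{tr}(\Sigma_c^{1/3})$, which is smallest at $\xi=0$. $\square$

## D PROOF OF THEOREM 3 (DIMENSION-FREE TAIL)

All constants here are absolute. We use the following inequality (Vitale, 1996): for every compact convex $\mathcal K\subset\mathbb R^D$,

$$\mathbb E\exp\max_{v\in\mathcal K}\Big(\langle Z,v\rangle-\frac{|v|^2}2\Big)\le\exp\mathbb E\max_{v\in\mathcal K}\langle Z,v\rangle .$$

**Average expansion.** Let $j=\lceil\sqrt{NW}\rceil\ge1$. If $j<N$, let $T$ be the diffeomorphism $Z\mapsto U_j$. By (2), $T(z)-z\in\mathcal K:=s_j\operatorname{conv}S$. If $j\ge N$, let $T$ be the identity and $\mathcal K=\{0\}$. With $\phi$ the standard Gaussian density on $\mathbb R^D$,

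$$\mathbb E\det\nabla T(Z)=\int\phi(T^{-1}p)\,dp\le\int\max_{v\in\mathcal K}\phi(p-v)\,dp\le e^{NW/j}\le e^{\sqrt{NW}} . \tag{14}$$

**Expansion along a novel trajectory.** Suppose that $d(\hat y)>r$. For $2\le k<N$, Proposition 1 gives

$$\det J_k\ge1+\eta_kV_k\ge\frac{1+\eta_kr^2}{1+2(\delta_k/s_k)\log n}.$$

The denominators cost at most $C\log n\log N$ in the logarithm, since

$$\sum_{k=2}^{N-1}\frac{\delta_k}{s_k}=\sum_{k=2}^{N-1}\frac N{(k-1)(N-k)}\le C\log N .$$

Put $f(u)=\log(1+Q^3/u^3)$. By concavity, $\log(1+\eta_kr^2)\ge(1-k/N)f(k)$. The function $(1-u/N)_+f(u)$ is nonincreasing, so

$$\sum_{j<k<N}\log(1+\eta_kr^2)\ge\int_0^\infty f(u)\,du-\frac1N\int_0^\infty uf(u)\,du-\int_0^{j+1}f(u)\,du .$$

The first integral is $\kappa Q$ by (4). Integration by parts shows that the second is $\kappa Q^2/2$. The third is at most $3(j+1)\log(1+Q)+3$, because $f(u)\le3\log(1+Q)+3\log_+(1/u)$. On the event $d(\hat y)>r$ we therefore have

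$$\log\det\nabla T(Z)\ge\kappa Q\Big(1-\frac Q{2N}\Big)-C\big(1+\sqrt{NW}\big)\log(2+Q)-C\log n\log N .$$

Markov's inequality and (14) complete the proof. $\square$
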